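# Adaptive bases, Coxeter numbers, and universal approximation for hypercomplex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split activation on a finite-dimensional real algebra acts in a chosen basis, and for some algebras no choice makes single-hidden-layer networks universal. We ask what happens when every hidden unit chooses its own basis. Universality then depends on the number $n$ of inputs. It holds exactly up to a threshold $\kappa$, which we characterize for every algebra and which is the same for all continuous non-polynomial activations. For a simple Lie algebra, $\kappa$ is the Coxeter number $h$. For $n\le h$, the best error on $s$-smooth targets using $M$ distinct bases has exact order $M^{-s/(nr)}$, where $r$ is the rank of the complexification. A second threshold $\tau\le\kappa$ determines when these networks emulate unconstrained real networks at a constant cost in width. For a compact simple Lie algebra, $\tau$ is the largest $n$ such that every subspace of codimension $n$ contains a Cartan subalgebra, and a theorem of Kramer gives $\tau\ge2$. We prove that $\tau=2$ in types $A$ and $C$, that $\tau\ge6$ in all other types, and that $\tau=h$ for $G_2$, $E_8$, and two infinite orthogonal families. In particular, any thirty elements of compact $\mathfrak e_8$ are commutators with one common element, and thirty is optimal.

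**Mathematics Subject Classification (2020).** Primary 68T07, 17B20; Secondary 41A30, 55N91.

**Keywords.** Cartan subalgebra, Coxeter number, Hypercomplex-valued neural network, Split activation function, Universal approximation.

## 1. Introduction

In a hypercomplex-valued network, weights act on signals through the product of a real algebra $\mathcal A$. The product need not be associative: networks have been built on the cross product [Nitta, 1993] and on general bilinear products [Fan et al., 2020]. The usual activation applies a real function to each coordinate in a fixed basis. Saad [2026] determined which bases give universal networks, and found algebras for which every basis fails with one hidden layer. This suggests treating the basis as one more parameter of each hidden unit. We call the resulting networks *adaptive*.

The cross product on $\mathbb R^3$ shows that the outcome is not the expected one. With a common basis, single-hidden-layer networks are not universal, even for one input. Adaptive networks are universal for one input vector, and also for two. With three inputs they cannot approximate the triple product (Example 7.1). Thus the number of inputs, which plays no role in the fixed-basis theory, becomes decisive.

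For a fixed basis $(e_1,\dots,e_d)$, Valle et al. [2024] proved universality when all the forms $(w,x)\mapsto e_j^*(wx)$ are non-degenerate, and Saad [2026] obtained necessary and sufficient conditions at every depth. Our analytic tools are Saad's cancellation of two hidden units, the density criterion for ridge functions [Vostrecov and Kreines, 1961, Lin and Pinkus, 1993], and a lower bound of Geuchen et al. [2024].

The closest algebraic work concerns compact semisimple Lie algebras. Malkoun and Nahlus [2017] used a Coxeter element to show that each Cartan subalgebra is orthogonal to another. Kramer [2023] proved that any two elements are orthogonal to a common Cartan subalgebra. For $\mathfrak{su}(m)$, this is the simultaneous reduction of two matrices to zero diagonal studied by Damm and Faßbender [2020]. We know of no earlier positive result for three or more arbitrary elements.

We address three questions. For how many inputs are adaptive networks universal? How many different bases do they need? When are they as economical as unconstrained real networks? All three are governed by the map that sends a linear form $\varphi$ and weights $w_l$ to the functional $x\mapsto\varphi(\sum_l w_lx_l)$. The results are the following.

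- Adaptive networks are universal exactly when $n\le\kappa(\mathcal A)$, where $\kappa$ is given by a linear-algebraic condition. Beyond this threshold no continuous activation, split or not, gives universality (Theorem 4.1).
- Within the threshold, we find the exact order of approximation in terms of the number of bases (Theorem 4.3).
- Real networks can be emulated at a constant cost in width exactly up to a second threshold $\tau(\mathcal A)$ (Theorem 4.4).
- For every real simple Lie algebra, $\kappa$ is the Coxeter number (Theorem 5.1).
- Kramer's bound $\tau\ge2$ is sharp precisely in types $A$ and $C$. The largest possible value $\tau=h$ is attained by the compact algebras $\mathfrak g_2$, $\mathfrak e_8$, $\mathfrak{so}(2^k-1)$, and $\mathfrak{so}(2^k)$ for $k\ge3$ (Theorem 6.4). For $F_4$, $E_6$, $E_7$, and the remaining $\mathfrak{so}(m)$ with $m>16$, we obtain only bounds on $\tau$.

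Section 2 gives the definitions, and Section 3 contains three lemmas. Section 4 treats arbitrary algebras. Sections 5 and 6 treat semisimple and compact Lie algebras. Examples and open problems follow in Sections 7 and 8.

## 2. Algebras, adaptive bases, and thresholds

An *algebra* is a real vector space $\mathcal A$ of finite dimension $d\ge1$ with a bilinear product. Throughout, $\sigma\in C(\mathbb R)$ is not a polynomial. For a basis $\mathcal E=(e_1,\dots,e_d)$ and for $w,x\in\mathcal A^n$, put
$$\sigma_{\mathcal E}(y)=\sum_{j=1}^d\sigma(e_j^*(y))\,e_j,\qquad w\cdot x=\sum_{l=1}^n w_lx_l .$$

**Definition 2.1.** An *adaptive network* of width $m$ with $n$ inputs is a map
$$F(x)=\sum_{i=1}^m\alpha_i\,\sigma_{\mathcal E_i}(w^i\cdot x+b_i),$$
where $\alpha_i\in\mathbb R$, $w^i\in\mathcal A^n$, $b_i\in\mathcal A$, and each $\mathcal E_i$ is a basis of $\mathcal A$. These maps, for all $m$, form a vector space $\mathcal M(n)$. It is *universal* if it is dense in $C(K,\mathcal A)$ for every compact $K\subset\mathcal A^n$.

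Closures of network classes are taken with respect to uniform convergence on compact sets. We fix a Euclidean structure on $\mathcal A^n$ and write $B$ for its closed unit ball.

For $\varphi\in\mathcal A^*$, let
$$N_\varphi=\{x\in\mathcal A:\ \varphi(wx)=0\text{ for all }w\in\mathcal A\},\qquad c=\min_{\varphi\in\mathcal A^*}\dim N_\varphi .$$
We call $c$ the *index* of $\mathcal A$. When $c\ge1$, no basis has a Frobenius coordinate in the sense of Saad [2026], and his Theorems 4.1 and 4.2 exclude universality at depth one with a common basis. Define the bilinear map
$$\mu_n\colon\mathcal A^*\times\mathcal A^n\to(\mathcal A^n)^*,\qquad \mu_n(\varphi,w)(x)=\varphi(w\cdot x).$$
Its image $\Omega_n$ is closed under multiplication by real scalars.

**Definition 2.2.** A pair $(\varphi,w)\in\mathcal A^*\times\mathcal A^n$ is an *$n$-witness* if the linear map
$$N_\varphi^{\,n}\to\mathcal A,\qquad x\mapsto w\cdot x \tag{2.1}$$
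is injective. The *capacity* $\kappa(\mathcal A)$ is the supremum of those $n$ for which an $n$-witness exists. The *emulation threshold* $\tau(\mathcal A)$ is the supremum of those $n$ for which $\Omega_n$ is dense in $(\mathcal A^n)^*$ in the Euclidean topology. Empty suprema are $0$.

Both properties pass from $n$ to $n-1$ by deleting the last weight.

## 3. Three lemmas

The first lemma applies the cancellation device of Saad [2026] in a variable basis. We use his Lemma 3.1: the functions $t\mapsto\sigma(\lambda t+\theta)-\sigma(\lambda t+\theta')$, with $\lambda,\theta,\theta'\in\mathbb R$, span a dense subspace of $C(\mathbb R)$.

**Lemma 3.1.** *For every nonzero $\varphi\in\mathcal A^*$ there are $d$ bases with the following property. The closure of the adaptive networks using only these bases contains $x\mapsto\psi(\varphi(w\cdot x))\,v$ for all $\psi\in C(\mathbb R)$, $w\in\mathcal A^n$, and $v\in\mathcal A$.*

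*Proof.* Let $\varphi(u)=1$, and let $\mathcal E$ consist of $u$ followed by a basis of $\ker\varphi$. Then $e_1^*=\varphi$, so
$$\sigma_{\mathcal E}(w\cdot x+\theta u)-\sigma_{\mathcal E}(w\cdot x+\theta'u)
=\big[\sigma(\varphi(w\cdot x)+\theta)-\sigma(\varphi(w\cdot x)+\theta')\big]u. \tag{3.1}$$
Replacing $w$ by $\lambda w$ and using the quoted lemma gives the assertion for $v=u$. The affine hyperplane $\{\varphi=1\}$ contains $d$ linearly independent vectors $u$, and we take one basis for each. □

**Lemma 3.2.** *A pair $(\varphi,w)$ is an $n$-witness if and only if the differential of $\mu_n$ at $(\varphi,w)$ is surjective. Consequently, the $n$-witnesses form a Zariski-open set, and $\mathcal A$ has one if and only if the complex algebra $\mathcal A\otimes\mathbb C$ has one.*

*Proof.* The differential sends $(\varphi',w')$ to the functional $x\mapsto\varphi'(w\cdot x)+\varphi(w'\cdot x)$. A vector $x$ is annihilated by all these functionals exactly when $w\cdot x=0$ and $x\in N_\varphi^n$. This proves the equivalence, over $\mathbb R$ and over $\mathbb C$. Surjectivity means that some minor of order $nd$ of the differential is nonzero. These minors are real polynomials in $(\varphi,w)$, which gives the remaining statements. □

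**Lemma 3.3.** *Let $P$ be a polynomial on $(\mathcal A^n)^*$ that vanishes on $\Omega_n$. If $f$ is a uniform limit on $B$ of finite sums $\sum_i g_i(w^i\cdot x)$ with $g_i\in C(\mathcal A,\mathbb R)$, then $P(\partial)f=0$ as a distribution on the interior of $B$.*

*Proof.* For smooth $g$, the chain rule gives $P(\partial)[g(w\cdot x)]=(Q(\partial)g)(w\cdot x)$, where $Q(\varphi)=P(\mu_n(\varphi,w))=0$. The equation is preserved by sums and by locally uniform limits. □

## 4. Networks over an arbitrary algebra

**Theorem 4.1.** *The class $\mathcal M(n)$ is universal if and only if $n\le\kappa(\mathcal A)$. More precisely:*

*(a) If $n\le\kappa(\mathcal A)$, then for every $k\ge0$ there is a set of at most $d(k+1)^{nc}$ bases such that the closure of the networks using only these bases contains all polynomial maps $\mathcal A^n\to\mathcal A$ of degree at most $k$.*

*(b) If $n>\kappa(\mathcal A)$, then a nonzero polynomial vanishes on $\Omega_n$, and $e^{-|x|^2}$ is not a uniform limit on $B$ of sums $\sum_i g_i(w^i\cdot x)$ with $g_i\in C(\mathcal A,\mathbb R)$.*

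*Proof.* (a) The condition $\dim N_\varphi=c$ defines a nonempty Zariski-open set. By Lemma 3.2 there is therefore a witness $(\varphi_0,w_0)$ with $\varphi_0\ne0$ and $\dim N_{\varphi_0}=c$. The image of $\mu_n(\varphi_0,\cdot)$ is the annihilator of $N_{\varphi_0}^n$ and has codimension $nc$. Since the full differential is surjective, there is a subspace $Z\subseteq\mathcal A^*$ of dimension $nc$ such that the restriction of $\mu_n$ to $(\varphi_0+Z)\times\mathcal A^n$ is a submersion at $(\varphi_0,w_0)$. The image of this restriction has nonempty interior.

Choose a product grid $\mathcal G\subset\varphi_0+Z$ that avoids $0$ and has $k+1$ values in each of its $nc$ coordinates. Suppose that a polynomial $P$ of degree at most $k$ vanishes on $\Omega'=\mu_n(\mathcal G\times\mathcal A^n)$. For fixed $w$, the polynomial $\varphi\mapsto P(\mu_n(\varphi,w))$ has degree at most $k$ and vanishes on $\mathcal G$, hence on $\varphi_0+Z$. Thus $P$ vanishes on an open set, and $P=0$.

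It follows that, for $j\le k$, the powers $\xi^j$ with $\xi\in\Omega'$ span the homogeneous polynomials of degree $j$ on $\mathcal A^n$. Indeed, if a linear functional $L$ annihilates these powers, then the polynomial $\xi\mapsto L(\xi^j)$ vanishes identically, and $L=0$ by polarization. Now apply Lemma 3.1 to each $\varphi\in\mathcal G$. Universality follows from the Weierstrass theorem.

(b) By Lemma 3.2, the Jacobian of $\mu_n$ has rank less than $nd$ everywhere. By the Jacobian criterion, its $nd$ coordinate polynomials are algebraically dependent, so some $P\neq0$ vanishes on $\Omega_n$. We have $P(\partial)e^{-|x|^2}=q(x)e^{-|x|^2}$, where $q$ and $P(-2x)$ have the same part of highest degree. Hence $q\ne0$, and Lemma 3.3 applies. Every scalar component of an adaptive network is a sum of the stated form, so $\mathcal M(n)$ is not universal. □

Part (b) also shows that $\tau(\mathcal A)\le\kappa(\mathcal A)$.

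**Corollary 4.2.** *If $c=0$, then $\kappa(\mathcal A)=\infty$. If $c\ge1$, then $\kappa(\mathcal A)\le(d-1)/c$, and $\kappa(\mathcal A)\le1$ when $\mathcal A$ is associative.*

*Proof.* If $N_\varphi=0$, then (2.1) is injective for all $n$. In general, if a witness exists, we may choose it with $\varphi\ne0$. The image of (2.1) lies in $\ker\varphi$, so $nc\le d-1$. In an associative algebra $N_\varphi$ is a left ideal, so the image lies in $N_\varphi$ itself. □

Finite capacities larger than one are therefore a non-associative phenomenon.

We next count bases. For an integer $s\ge1$, let $\mathcal W^s$ be the unit ball of the Sobolev space $W^{s,\infty}(B,\mathcal A)$, and put
$$E_M(n,s)=\sup_{f\in\mathcal W^s}\ \inf_F\ \|f-F\|_{C(B)} .$$
Here $F$ ranges over the adaptive networks of any width that use at most $M$ distinct bases. The bases may depend on $f$.

**Theorem 4.3.** *If $c\ge1$ and $1\le n\le\kappa(\mathcal A)$, then*
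$$E_M(n,s)\asymp M^{-s/(nc)},$$
*with constants independent of $M$. The upper bound is attained with bases that do not depend on the target.*

*Proof.* By Jackson's theorem, polynomials of degree $k$ approximate every $f\in\mathcal W^s$ with error $O(k^{-s})$. Theorem 4.1(a), with $k$ of order $M^{1/(nc)}$, gives the upper bound.

For the lower bound we use the following theorem of Geuchen et al. [2024]. Let $1\le\ell<D$. There is $C>0$ such that, for every $m$, some function in the unit ball of $W^{s,\infty}$ on the unit ball of $\mathbb R^D$ has uniform distance at least $Cm^{-s/(D-\ell)}$ from all sums $\sum_{i=1}^m g_i(L_ix)$, with $L_i\colon\mathbb R^D\to\mathbb R^\ell$ linear and $g_i$ continuous.

A network with $M$ bases involves at most $dM$ coordinate functionals $\varphi$. Group the terms of a scalar component according to $\varphi$. Each group is invariant under translation by $N_\varphi^n$, a space of dimension at least $nc$. It therefore has the form $g(Lx)$ with $\ell=n(d-c)$, and $\ell\geq1$ by Corollary 4.2. Apply the quoted theorem with $D=nd$ and $m=dM$. □

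Theorems 4.1 and 4.3 also hold for algebra-valued output weights whenever the products span $\mathcal A$. For the positive statements, multiply (3.1) on the left by an output weight. The proofs of the negative statements are unchanged.

A *real network* of width $m$ is a map $x\mapsto\sum_{i=1}^m\sigma(\xi_i(x)+\theta_i)v_i$, with $v_i\in\mathcal A$, $\theta_i\in\mathbb R$, and arbitrary $\xi_i\in(\mathcal A^n)^*$. The next theorem covers ReLU, GELU, softplus, and the logistic function.

**Theorem 4.4.** *Suppose that $\sigma(t)\to0$ as $t\to-\infty$.*

*(a) If $n\le\tau(\mathcal A)$, every real network of width $m$ is a locally uniform limit of adaptive networks of width $4m$.*

*(b) If $n>\tau(\mathcal A)$, then for every $m$ some real network of width one is not a uniform limit on $B$ of adaptive networks of width $m$.*

*Proof.* (a) By density, it suffices to treat $\sigma(\xi(x)+\theta)v$ with $\xi=\mu_n(\varphi,w)$, and we may assume $\varphi\ne0$. The vector $v$ is a linear combination of two vectors in $\{\varphi=1\}$. Apply (3.1) to both and let $\theta'\to-\infty$.

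(b) Identify $\mathcal A^n$ with its dual, and choose a unit vector $\xi$ at distance $\delta>0$ from $\Omega_n$. Put $p=dm$. Choose $\lambda>0$ so that $\sigma$ is not a polynomial of degree less than $p$ on $(-\lambda,\lambda)$, and set $f(x)=\sigma(\lambda\xi(x))$.

If $fv$, with $v\neq 0$, were such a limit, then $f$ would be a uniform limit on $B$ of functions
$$f_j(x)=\sum_{i=1}^p g_{ij}(\eta_{ij}(x)),\qquad \eta_{ij}\in\Omega_n,\quad g_{ij}\in C(\mathbb R).$$
Let $u_{ij}$ be the orthogonal projection of $\xi$ onto $\eta_{ij}^\perp$. Then $|u_{ij}|\le1$, $\xi(u_{ij})\ge\delta^2$, and $\partial_{u_{1j}}\cdots\partial_{u_{pj}}f_j=0$ as a distribution. Along a subsequence, $u_{ij}\to u_i$ with $\xi(u_i)\ne0$, and $\partial_{u_1}\cdots\partial_{u_p}f=0$ in the interior of $B$. Hence $\sigma^{(p)}=0$ on $(-\lambda,\lambda)$, a contradiction. □

## 5. Semisimple Lie algebras

We now take the product to be a Lie bracket. Let $\mathfrak s$ be a complex simple Lie algebra of rank $r$, with Cartan subalgebra $\mathfrak t$ and root system $\Phi$. A Coxeter element $\gamma$ is a product of the $r$ simple reflections, and its order $h$ is the *Coxeter number*. We need one classical fact [Kostant, 1959; Bourbaki, 2002, Chapter VI, §1.11, Proposition 33]. There are roots $\theta_1,\dots,\theta_r$, forming a basis of $\mathfrak t^*$, whose $\gamma$-orbits have $h$ elements each and partition $\Phi$. In particular,
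$$\dim\mathfrak s=r(h+1). \tag{5.1}$$

**Theorem 5.1.** *Let $\mathfrak g$ be a real semisimple Lie algebra. Let $r$ be the rank of $\mathfrak g\otimes\mathbb C$, and let $h$ be the least Coxeter number of a simple ideal of $\mathfrak g\otimes\mathbb C$. Then*
$$\kappa(\mathfrak g)=h .$$
*Thus adaptive networks over $\mathfrak g$ are universal if and only if $n\le h$, and in that range $E_M(n,s)\asymp M^{-s/(nr)}$.*

*Proof.* Write $\varphi=\langle z,\cdot\rangle$ using the Killing form. Since $\langle z,[w,x]\rangle=\langle w,[x,z]\rangle$, the space $N_\varphi$ is the centralizer of $z$. The least dimension of a centralizer is the rank, so $c=r$.

By Lemma 3.2 we may look for witnesses in $\mathfrak g\otimes\mathbb C$. There the map (2.1) is the direct sum of the corresponding maps for the simple ideals. It therefore suffices to show that a complex simple algebra $\mathfrak s$, of rank $r$ and Coxeter number $h$, has an $n$-witness exactly when $n\le h$.

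If a witness exists, the dimension count in Corollary 4.2 and (5.1) give $nr\le r(h+1)-1$. Hence $n\le h$.

Conversely, take a regular element $z\in\mathfrak t$, so that $N_\varphi=\mathfrak t$. The sets
$$\Phi_l=\{\gamma^l\theta_1,\dots,\gamma^l\theta_r\},\qquad 1\le l\le h,$$
partition $\Phi$, and each is a basis of $\mathfrak t^*$. Choose nonzero root vectors $e_\alpha$ and put $w_l=\sum_{\alpha\in\Phi_l}e_\alpha$. For $x_1,\dots,x_h\in\mathfrak t$,
$$\sum_{l=1}^h[w_l,x_l]=-\sum_{l=1}^h\ \sum_{\alpha\in\Phi_l}\alpha(x_l)\,e_\alpha .$$
If this vanishes, then $\alpha(x_l)=0$ for all $\alpha\in\Phi_l$, so every $x_l$ is zero. Thus $(\varphi,w)$ is an $h$-witness. The last assertions follow from Theorems 4.1 and 4.3. □

## 6. Compact Lie algebras

The capacity depends only on the complexification. The emulation threshold asks for real solutions of a system of equations, and we study it by topological methods. In this section $\mathfrak g$ is compact semisimple, with the negative Killing form as inner product. Its Cartan subalgebras are its maximal abelian subalgebras. They form a single orbit $X$ of the adjoint group, so $X$ is a closed manifold.

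**Lemma 6.1.** *The following are equivalent:*

*(i) $n\le\tau(\mathfrak g)$;*

*(ii) any $n$ elements of $\mathfrak g$ can be written as $[z,w_1],\dots,[z,w_n]$ with a common $z$;*

*(iii) any $n$ elements of $\mathfrak g$ are orthogonal to a common Cartan subalgebra;*

*(iv) every subspace of codimension at most $n$ contains a Cartan subalgebra.*

*Proof.* Since $\langle z,[w,x]\rangle=\langle[z,w],x\rangle$, the inner product identifies $\Omega_n$ with the set of tuples in (ii). The space $[z,\mathfrak g]$ is the orthogonal complement of the centralizer of $z$. Every centralizer contains a Cartan subalgebra, and every Cartan subalgebra is a centralizer. Hence $\Omega_n=\bigcup_{\mathfrak t\in X}(\mathfrak t^\perp)^n$. This set is closed because $X$ is compact, so it is dense only if it equals $\mathfrak g^n$. Finally, (iv) restates (iii). □

We recall the localization formula modulo $2$ [tom Dieck, 1971, Allday and Puppe, 1993]. Let $\Gamma\cong(\mathbb Z/2)^k$, and write its character group $\widehat\Gamma$ additively. Then $H^*(B\Gamma;\mathbb F_2)$ is the polynomial ring whose linear forms are the elements of $\widehat\Gamma$. For a real representation $U$, let $e(U)$ be the product of its characters in this ring, counted with multiplicity. Suppose that $\Gamma$ acts smoothly on a closed manifold $Y$ with finitely many fixed points, and that $V$ is an equivariant real vector bundle of rank $\dim Y$. Then the top Stiefel–Whitney number of $V$ is
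$$\langle w_{\mathrm{top}}(V),[Y]\rangle=\sum_{y\in Y^\Gamma}\frac{e(V_y)}{e(T_yY)}, \tag{6.1}$$
where the sum is computed in the fraction field.

**Theorem 6.2.** *Let $\mathfrak g$ be compact simple with Coxeter number $h$. Suppose that an elementary abelian $2$-group $\Gamma$ of order $h+2$ acts on $\mathfrak g$ by automorphisms and fixes no nonzero vector. Then $\tau(\mathfrak g)=h$.*

*Proof.* Let $r$ be the rank. Decompose $\mathfrak g=\bigoplus_{\chi\in\widehat\Gamma}\mathfrak g_\chi$ into eigenspaces, so that $\mathfrak g_0=0$. Each $\mathfrak g_\chi$ is abelian, because $[\mathfrak g_\chi,\mathfrak g_\chi]\subseteq\mathfrak g_0$, and so has dimension at most $r$. There are $h+1$ nonzero characters. By (5.1), every $\mathfrak g_\chi$ with $\chi\ne0$ is therefore a Cartan subalgebra.

The group $\Gamma$ acts on $X$, which has dimension $rh$. At a fixed point $\mathfrak t$, the tangent representation is $\mathfrak g/\mathfrak t$ and has no nonzero fixed vector. The fixed points are thus isolated, hence finite in number.

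Let $\mathcal T$ be the tautological bundle on $X$, whose fibre over $\mathfrak t$ is $\mathfrak t$. Fix $\chi_0\ne0$ and put
$$\Lambda=\widehat\Gamma\setminus\{0,\chi_0\},\qquad V=\bigoplus_{\chi\in\Lambda}\mathcal T\otimes\mathbb R_\chi ,$$
where $\mathbb R_\chi$ is the line on which $\Gamma$ acts by $\chi$. Since $|\Lambda|=h$, the underlying bundle of $V$ is $\mathcal T^{\oplus h}$, of rank $rh$. We evaluate the terms of (6.1).

A fixed point $\mathfrak t\ne\mathfrak g_{\chi_0}$ is a $\Gamma$-invariant subspace not contained in $\mathfrak g_{\chi_0}$. Some $\chi\in\Lambda$ therefore occurs in $\mathfrak t$. Then $\mathfrak t\otimes\mathbb R_\chi$ contains the trivial character, and $e(V_{\mathfrak t})=0$.

At $\mathfrak t=\mathfrak g_{\chi_0}$, the characters of $V_{\mathfrak t}$ are $\chi+\chi_0$ for $\chi\in\Lambda$, each with multiplicity $r$. The characters of $\mathfrak g/\mathfrak t$ are the elements of $\Lambda$, each with multiplicity $r$. Translation by $\chi_0$ permutes $\Lambda$, so this fixed point contributes $1$.

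Hence $w_{\mathrm{top}}(\mathcal T^{\oplus h})\ne0$, and every continuous section of $\mathcal T^{\oplus h}$ has a zero. Given $x_1,\dots,x_h\in\mathfrak g$, their orthogonal projections onto $\mathfrak t$ define such a section. A zero of it is a Cartan subalgebra orthogonal to all the $x_l$. Thus $h\le\tau(\mathfrak g)\le\kappa(\mathfrak g)=h$. □

The next proposition transfers lower bounds to larger algebras. Its proof is the minimization argument of Kramer [2023, Key Lemma 6], with a general subalgebra in place of $\mathfrak{so}(3)$.

**Proposition 6.3.** *Let $\mathfrak g$ be compact simple, and let $\mathfrak k\ne0$ be a semisimple subalgebra normalized by a Cartan subalgebra of $\mathfrak g$. Then $\tau(\mathfrak g)\ge\tau(\mathfrak k)$.*

*Proof.* If a Cartan subalgebra $\mathfrak t$ normalizes $\mathfrak k$, it acts on $\mathfrak k$ by inner derivations. Hence $\mathfrak t+\mathfrak k=\mathfrak k\oplus\mathfrak z$ with $\mathfrak z$ central in this sum. Maximality of $\mathfrak t$ gives $\mathfrak z\subseteq\mathfrak t$, and $\mathfrak k=[\mathfrak k,\mathfrak k]$ gives $\mathfrak z\perp\mathfrak k$. Thus $\mathfrak t=(\mathfrak t\cap\mathfrak k)\oplus\mathfrak z$, and $\mathfrak t\cap\mathfrak k$ is a Cartan subalgebra of $\mathfrak k$.

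We verify Lemma 6.1(iii) by induction on $n\le\tau(\mathfrak k)$. Among the Cartan subalgebras orthogonal to $x_1,\dots,x_{n-1}$, choose $\mathfrak t$ so that the projection $p$ of $x_n$ onto $\mathfrak t$ is shortest. Suppose that $p\ne0$. Cartan subalgebras are conjugate, and the Weyl group acts irreducibly on $\mathfrak t$. After replacing $\mathfrak k$ by a conjugate, we may therefore assume that $\mathfrak t$ normalizes $\mathfrak k$ and that $p$ is not orthogonal to $\mathfrak t\cap\mathfrak k$.

By Lemma 6.1(iv), some Cartan subalgebra $\mathfrak a$ of $\mathfrak k$ is orthogonal to $x_1,\dots,x_n$. Then $\mathfrak a\oplus\mathfrak z$ is a Cartan subalgebra of $\mathfrak g$ orthogonal to $x_1,\dots,x_{n-1}$. The projection of $x_n$ onto it is the $\mathfrak z$-component of $p$, which is strictly shorter than $p$. This is a contradiction. □

The group actions used below come from known gradings. That of $\mathfrak e_8$ is the Dempwolff decomposition of Thompson [1976]; see Hesselink [1982] for gradings with zero identity component and Elduque [2009] for the octonionic construction.

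**Theorem 6.4.** *For compact simple Lie algebras the following hold.*

*(a) $\tau(\mathfrak g_2)=6$, $\tau(\mathfrak e_8)=30$, and $\tau(\mathfrak{so}(2^k-1))=\tau(\mathfrak{so}(2^k))=2^k-2$ for $k\ge3$. In each case $\tau=h$.*

*(b) $\tau=2$ for $\mathfrak{su}(m)$, $m\ge2$, and $\mathfrak{sp}(m)$, $m\ge1$. Every other compact simple Lie algebra has $\tau\ge6$.*

*(c) For $m\ge7$, we have $\tau(\mathfrak{so}(m))\ge2^{\lfloor\log_2(m+1)\rfloor}-2$, with equality for $m\le16$.*

*Proof.* (a) We exhibit the groups required by Theorem 6.2. Index an orthonormal basis $(e_a)$ by $\mathbb F_2^k$, or by its nonzero elements. Let $\Gamma_k=\operatorname{Hom}(\mathbb F_2^k,\{\pm1\})$ act by $\epsilon e_a=\epsilon(a)e_a$. In the orthogonal Lie algebra, $\epsilon$ multiplies $e_a\wedge e_b$ by $\epsilon(a+b)$, and $a+b\ne0$ for $a\ne b$. So no nonzero vector is fixed. Both $\mathfrak{so}(2^k)$ and $\mathfrak{so}(2^k-1)$ have $h+2=2^k$.

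The octonions $\mathbb O$ have an orthonormal basis indexed by $\mathbb F_2^3$, with $e_0=1$ and $e_ae_b=\pm e_{a+b}$. Hence $\Gamma_3\subset\operatorname{Aut}\mathbb O=G_2$. This group preserves $\mathfrak g_2\subset\mathfrak{so}(7)$ and fixes no nonzero vector in it. Here $h+2=8$.

The compact algebra $\mathfrak e_8$ has the $(\mathbb Z/2)^2$-grading
$$\mathfrak e_8=\big(\mathfrak{so}(8)\oplus\mathfrak{so}(8)\big)\oplus(U_1\otimes U_1)\oplus(U_2\otimes U_2)\oplus(U_3\otimes U_3),$$
where the $U_i$ are the three irreducible eight-dimensional representations of $\operatorname{Spin}(8)$ [Baez, 2002, Section 4.6]. The group $\operatorname{Spin}(8)\times\operatorname{Spin}(8)$ acts by automorphisms that preserve the grading. Since $G_2$ is simply connected, its inclusion in $SO(8)$ lifts to $\operatorname{Spin}(8)$, and we let $\Gamma_3$ act through the diagonal. This action commutes with the sign automorphisms of the grading, so $(\mathbb Z/2)^2\times\Gamma_3$ acts on $\mathfrak e_8$. Its fixed space is $\mathfrak{so}(8)^{\Gamma_3}\oplus\mathfrak{so}(8)^{\Gamma_3}=0$, and its order is $32=h+2$.

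(b) The bound $\tau\ge2$ is the theorem of Kramer [2023, Corollary 7] stated in Section 1. A Cartan subalgebra of $\mathfrak{su}(m)$ consists of the traceless real combinations of the matrices $iv_jv_j^*$, for an orthonormal basis $(v_j)$ of $\mathbb C^m$. Suppose that it is orthogonal to the three-dimensional subalgebra $\mathfrak{su}(2)$ in the upper left corner; for $m=2$ this is the example in Damm and Faßbender [2020, Remark 16]. For each $Y\in\mathfrak{su}(2)$, the numbers $v_j^*Yv_j$ are then equal and sum to zero, so they vanish. If $u_j\in\mathbb C^2$ consists of the first two entries of $v_j$, it follows that $u_ju_j^*$ is scalar. Its rank is at most one, so $u_j=0$ for all $j$, which is impossible.

A Cartan subalgebra of $\mathfrak{sp}(m)$ is spanned by the matrices $v_j\,i\,v_j^*$, for an orthonormal basis $(v_j)$ of $\mathbb H^m$. Their $(1,1)$ entries have absolute values $|v_{j1}|^2$, which are not all zero. So the subspace $\{Y:Y_{11}=0\}$, of codimension three, contains no Cartan subalgebra.

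Any other compact simple algebra is $\mathfrak g_2$, or $\mathfrak{so}(7)$, or has a closed root subsystem of type $D_4$. In the last case it contains a copy of $\mathfrak{so}(8)$ normalized by a Cartan subalgebra. Part (a) and Proposition 6.3 give $\tau\ge6$.

(c) Let $q=2^{\lfloor\log_2(m+1)\rfloor}$. If $m=q-1$, use (a). Otherwise apply Proposition 6.3 to $\mathfrak{so}(q)\subseteq\mathfrak{so}(m)$. This proves the lower bound, and (a) gives equality for $m=7,8,15,16$.

For $9\le m\le14$, let $\pi\colon\mathbb R^m\to\mathbb O$ be a surjective linear map. The seven alternating forms
$$\omega_a(u,v)=\langle e_a\,\pi u,\pi v\rangle,\qquad a\ne0,$$
are linear functionals on $\mathfrak{so}(m)=\Lambda^2\mathbb R^m$. If $\pi u\ne0$, the seven vectors $e_a\,\pi u$ span $(\pi u)^\perp$. So all seven forms vanish on $u\wedge v$ only if $\pi u$ and $\pi v$ are linearly dependent. A Cartan subalgebra is spanned by the elements $v_{2j-1}\wedge v_{2j}$ for an orthonormal basis $(v_j)$. If all $\omega_a$ vanished on it, the image of $\pi$ would have dimension at most $\lceil m/2\rceil\le7$. Hence $\tau(\mathfrak{so}(m))\le6$. □

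## 7. Examples

**Example 7.1 (Cross products).** Let $\mathcal A=\mathbb R^d$ with the cross product, where $d=3$ or $7$. For $z\neq0$ we have $\langle z,w\times x\rangle=\langle z\times w,x\rangle$ and $z\times\mathbb R^d=z^\perp$. Hence $c=1$, and $\Omega_n$ consists of the $n$-tuples that lie in a common hyperplane. With Corollary 4.2 this gives $\tau=\kappa=d-1$. For $n=d$, the determinant vanishes on $\Omega_d$, whereas $\det(\partial)\det=d!$. By Lemma 3.3, no component of an adaptive network can approximate $\det(x_1,\dots,x_d)$ arbitrarily well on $B$.

**Example 7.2 (A non-Frobenius algebra).** For $\mathcal A=\mathbb R[x,y]/(x,y)^2$ with one input, Saad [2026, Proposition 6.4] computes a positive error floor in a fixed basis. His calculation also gives $c=1$. Taking $w=1$ shows that $\Omega_1=\mathcal A^*$, so $\tau=\kappa=1$ by Corollary 4.2. Adaptive bases therefore remove the floor, at the exact rate $M^{-s}$ on $\mathcal W^s$. With two inputs, universality fails again.

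TABLE 1. Compact simple Lie algebras. Adaptive networks are universal exactly for $n\le\kappa$, and emulate real networks at a constant cost in width exactly for $n\le\tau$.

| Algebra | Index $c$ | Capacity $\kappa$ | Threshold $\tau$ |
|---|---|---|---|
| $\mathfrak{su}(m)$ | $m-1$ | $m$ | $2$ |
| $\mathfrak{sp}(m)$ | $m$ | $2m$ | $2$ |
| $\mathfrak{so}(m)$, $7\le m\le14$ | $\lfloor m/2\rfloor$ | $2\lceil m/2\rceil-2$ | $6$ |
| $\mathfrak{so}(m)$, $m\in\{2^k-1,2^k\}$, $k\ge3$ | $\lfloor m/2\rfloor$ | $2^k-2$ | $2^k-2$ |
| $\mathfrak g_2$ | $2$ | $6$ | $6$ |
| $\mathfrak f_4$, $\mathfrak e_6$, $\mathfrak e_7$ | $4,\ 6,\ 7$ | $12,\ 12,\ 18$ | $\ge6$ |
| $\mathfrak e_8$ | $8$ | $30$ | $30$ |

## 8. Conclusion and open problems

Letting each hidden unit choose its basis overcomes the Frobenius obstruction, but only for a bounded number of inputs. For a simple Lie algebra, that number is the Coxeter number, and the rank determines how many bases a given accuracy requires. Emulation is a finer property. Networks over $\mathfrak{su}(30)$ and over compact $\mathfrak e_8$ are both universal for up to thirty inputs. Emulation at constant cost stops at two inputs for the first and continues to thirty for the second.

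We close with three questions.

1. *The remaining compact types.* What is $\tau$ for $\mathfrak f_4$, $\mathfrak e_6$, and $\mathfrak e_7$? Is the bound in Theorem 6.4(c) always an equality?
2. *Non-compact real forms.* The capacity is the same for all real forms of a complex simple Lie algebra. How does $\tau$ vary among them?
3. *Orthonormal bases.* Lemma 3.1 uses oblique bases to choose the output direction independently of $\varphi$. What is the capacity when each unit must use an orthonormal basis?
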